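# Stochastic Contextual Bandits with Known Reward Functions and Hidden Arm States

Claude

*Autonomous unpublished manuscript*

## Abstract

In many resource allocation problems, the reward is a known function of an observed context and of the random state of the chosen resource. If the state is revealed, or can be recovered from the reward, one pull gives a sample for every context and the regret is of order $\sqrt T$. We study what happens without this assumption. For an arbitrary bounded reward function and an arbitrary discrete feedback channel, we define an *effective number of contexts* $D_T$ from the information carried by a single pull. We prove that, for a fixed number of arms, the minimax regret is $\sqrt{TD_T}$, up to powers of $\log T$ and an additive $\sqrt T$. The bounds have no other dependence on the context and state spaces. Sublinear regret is achievable if and only if $D_T=o(T)$.

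We then find two sharp exponents for an agent that observes only its reward. If each reward value is consistent with at most $q$ states, where $q\ge2$, the worst-case minimax regret is $\tilde\Theta(T^{3/4}(\log q)^{1/4})$, with no regularity assumption. Hiding one bit of the state thus raises the exponent from $1/2$ to $3/4$, and hiding any fixed number of bits raises it no further. If the reward is Lipschitz in a scalar context and a scalar state, the worst-case minimax regret is $T^{5/8+o(1)}$. This lies strictly between the rates $T^{1/2}$ for revealed states and $T^{2/3}$ for an unknown reward function.

## I. Introduction

An agent that repeatedly selects a channel or a server often knows how its payoff is computed. It does not know the distribution of the selected resource's state. Sakulkar and Krishnamachari [1] modeled this as a contextual bandit with reward $g(y,x)$, where $g$ is known, $y$ is the context and $x$ is the state of the pulled arm. They showed that knowing $g$ can remove the need to explore each context separately.

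Their algorithms need the state itself, so they assume that it is revealed or that $g(y,\cdot)$ is injective. This leaves open how much knowledge of $g$ is worth under ordinary bandit feedback. Their own first example, $g(y,x)=\min\{y,x\}$, is not injective. We answer this question for every reward function, in the minimax sense.

### A. Motivating Examples

*1) Channel selection from acknowledgements:* A transmitter has $y$ bits to send over a channel of random capacity $x$. It learns only the number $\min\{y,x\}$ delivered. After a successful slot it has only a lower bound on $x$.

*2) Alignment with an unsigned error:* A user lies in direction $y$, and the selected beam points in a random direction $x$. The received power decreases strictly with $|x-y|$, so each measurement is consistent with up to two states.

*3) Multipath fading:* The rate on carrier $y$ is a known oscillating function of a random path delay $x$. It is Lipschitz in both variables, but many delays give the same rate.

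### B. Contributions

Our main result (Theorems 2 and 3) is that the minimax regret with $K\ge2$ arms satisfies

$$
\tfrac1{12}\sqrt{TD_T}\;\le\;\mathfrak R^*(T)\;\le\;CK\sqrt{T(1+D_T)}\,\ln^{5/2}(2T)
\tag{1}
$$

for every reward function and every discrete feedback channel. Throughout, $C$ denotes a universal constant that may change between lines. The quantity $D_T$ measures how far the mean rewards at $k$ contexts can be moved independently while one pull reveals at most $k/T$ nats about the directions of movement.

We also evaluate $D_T$ for three classes of reward functions. Table I gives the worst case over each class, for fixed $K$ and up to factors $T^{o(1)}$.

**Table I: Minimax regret**

| Reward function | Feedback | Regret | Source |
|---|---|---|---|
| Known, arbitrary | State | $T^{1/2}$ | [2] |
| Known, monotone and Lipschitz in a scalar state | Reward | $T^{1/2}$ | Proposition 1 |
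| Known, Lipschitz on $[0,1]^2$ | Reward | $T^{5/8}$ | Theorem 5 |
| Unknown, Lipschitz in a scalar context | Reward | $T^{2/3}$ | [7] |
| Known, at most $q$-to-one, fixed $q\ge2$ | Reward | $T^{3/4}$ | Theorem 4 |

These results are statistical. We do not claim that our policy is computationally efficient, and (1) does not determine the dependence on $K$.

### C. Organization

Section II reviews earlier work and Section III gives the model. Section IV defines $D_T$ and the policy, which Section V analyzes. Section VI treats continuous contexts and Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

With revealed states, the model of [1] is a contextual bandit with cross-learning, whose minimax regret is $\tilde\Theta(\sqrt{KT})$ [2], [3]. Feedback graphs [2], [4] and censoring [5] have been studied as particular forms of side information. A general reward function need not fit these forms, because a pull can constrain the reward at another context without determining it. Linear partial monitoring [6] allows general observations. Its bounds depend polynomially on the parameter dimension, which here is the number of states.

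Inverse gap weighting [8] reduces contextual bandits to regression [9], [10], and we use the epoch-based reduction of Simchi-Levi and Xu [10]. Regression is usually controlled by the entropy or the fat-shattering dimension [11] of the class of means. These quantities ignore what the feedback says about other contexts. They can be infinite even when the regret is $O(\sqrt T)$.

The closest general theory is that of the decision-estimation coefficient [12]. Its upper and lower bounds differ by an estimation complexity. Chen et al. [13] narrow this gap to a polynomial one for convex classes. For contextual bandits, they leave a quadratic gap in sample complexity and a logarithm of the number of contexts. Such a gap does not determine regret exponents, whereas (1) does. For a *single* affine functional on a convex class, two-point lower bounds are tight [14], [15]. Our result can be read as an analogue for Assouad's hypercube bound [16], with one functional per context.

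Several of our tools are borrowed:

- the disambiguation lemma of Alon, Hanneke, Holzman and Moran [17];
- leave-one-out prediction [18];
- entropy budgets obtained from the chain rule, as in [19], [20];
- strong data processing for binary symmetric channels [21].

The upper bound in Theorem 5 could also be derived from entropy bounds for convex hulls [22]. The new part of that theorem is the lower bound for exactly observed rewards. It uses Behrend's spheres [23] and the decoding idea of matching vector codes [24].

## III. Problem Formulation

Let $\mathcal Y$ be a countable context set and $\mathcal X$ a measurable state space. The agent knows:

- a measurable reward function $g:\mathcal Y\times\mathcal X\to[0,1]$;
- a feedback channel $W(\cdot\mid y,x)$ with a countable output alphabet;
- a nonempty convex set $\mathcal P$ of probability laws on $\mathcal X$. In all our examples, $\mathcal P$ contains every law.

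The context law $\mu$ and the arm laws $\nu_1,\dots,\nu_K\in\mathcal P$ are unknown. In trial $t$, the agent sees an independent context $y_t\sim\mu$ and pulls an arm $a_t$. A fresh state $x_t\sim\nu_{a_t}$ is drawn. The agent earns $g(y_t,x_t)$ and observes only a sample from $W(\cdot\mid y_t,x_t)$. Under *reward-only feedback*, this observation is $g(y_t,x_t)$.

The mean reward and the feedback law,

$$
\theta_\nu(y)=\int g(y,x)\,\nu(dx),\qquad P_{\nu,y}=\int W(\cdot\mid y,x)\,\nu(dx),
$$

are both affine in $\nu$. Put $\Delta(y,a)=\max_{a'}\theta_{\nu_{a'}}(y)-\theta_{\nu_a}(y)$. The minimax regret is

$$
\mathfrak R^*(T)=\inf_{\text{policies}}\ \sup_{\mu,\nu_1,\dots,\nu_K}\ \mathbb E\sum_{t=1}^T\Delta(y_t,a_t).
$$

It depends on $(g,W,\mathcal P)$ and $K$. Information is measured in nats.

## IV. Discrete Contexts

### A. Naive Approaches

A separate bandit algorithm for each context has regret that grows with $|\mathcal Y|$. Treating each reward merely as a noisy copy of its mean also fails in general, since the means in Theorem 4 can shatter arbitrarily many contexts at a fixed scale. A good policy must use what the exact feedback value says about the state.

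### B. Effective Number of Contexts

**Definition 1.** A *$(k,\varepsilon,\iota)$-cube* consists of contexts $y_1,\dots,y_k$, numbers $\tau_1,\dots,\tau_k$, and laws $\nu_\sigma\in\mathcal P$ indexed by $\sigma\in\{\pm1\}^k$, such that

$$
\theta_{\nu_\sigma}(y_j)=\tau_j+\varepsilon\sigma_j\quad\text{for all }\sigma,j,
\qquad\text{and}\qquad
\frac1k\sum_{j=1}^kI(\sigma;Z_j)\le\iota .
$$

Here $\sigma$ is uniform, $X\sim\nu_\sigma$ and $Z_j\sim W(\cdot\mid y_j,X)$. We call $\varepsilon\ge0$ the *margin* and $\iota$ the *leakage*. The *effective number of contexts* is

$$
D_T=\sup\{T\varepsilon^2:\ \text{a }(k,\varepsilon,k/T)\text{-cube exists for some }k\ge1\}.
$$

Clearly $0\le D_T\le T/4$. Since $\mathbb E[\sigma_jg(y_j,X)]=\varepsilon$, inequality (A2) of Appendix A gives

$$
2k\varepsilon^2\le I(\sigma;X).
\tag{2}
$$

If the feedback is the reward, or a bit whose mean is the reward, then applying (A2) to each $Z_j$ also gives

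$$
2\varepsilon^2\le\iota .
\tag{3}
$$

These inequalities explain the name. Revealed states give $D_T\le1/2$ by (2), and reward-only feedback gives $D_T\le|\mathcal Y|/2$ by (3).

### C. New Policy

Our estimator is defined by a prediction game on a multiset $S$ of $m$ contexts. Nature chooses $\nu\in\mathcal P$. The multiset is put in a uniformly random order $Y_1,\dots,Y_m$, and observations $Z_t\sim P_{\nu,Y_t}$ are drawn independently. A rule sees $Y_1,\dots,Y_m$ and $Z_1,\dots,Z_{m-1}$, and predicts $\theta_\nu(Y_m)$ by a number in $[0,1]$.

Let $\delta_S$ be a rule with the smallest worst-case mean squared error. Appendix C shows that one exists. Let $\mathcal E_m$ be the supremum of this error over all $S$ of size $m$.

Given $m-1$ context-feedback pairs and a query $y$, we define $\hat\theta(y)$ by setting $Y_m=y$ and applying $\delta_S$ to the resulting multiset. Conditionally on their multiset, i.i.d. contexts are in uniformly random order. Hence an i.i.d. sample of size $m-1$ satisfies

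$$
\mathbb E\sum_y\mu(y)\big(\hat\theta(y)-\theta_\nu(y)\big)^2\le\mathcal E_m\qquad\text{for all }\mu,\nu.
\tag{4}
$$

Our policy, Hidden-state Contextual Bandit (HCB), combines this estimator with inverse gap weighting.

> **Algorithm 1: HCB**
>
> **Parameter:** $\Gamma=1+\max_{m\le T}m\mathcal E_m$.
>
> **Initialization:** $\hat\theta^0_a\equiv0$ for every arm $a$.
>
> For epochs $s=0,1,\dots$ of $2^s$ trials each, stopping at trial $T$:
>
> 1. Set $\gamma_s=\sqrt{2^s/\Gamma}$ and $\hat\Delta_s(y,a)=\max_{a'}\hat\theta^s_{a'}(y)-\hat\theta^s_a(y)$.
> 2. At context $y$, let $\hat a$ be the first maximizer of $\hat\theta_a^s(y)$. Pull each $a\ne\hat a$ with probability $p_s(a\mid y)=1/(K+\gamma_s\hat\Delta_s(y,a))$, and pull $\hat a$ with the remaining probability.
> 3. At the end of the epoch, compute $\hat\theta^{s+1}_a$ from that epoch's pulls of arm $a$.

## V. Regret Analysis of HCB

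The main step is to show that cubes are the only obstacle to estimation.

**Theorem 1 (Bound on the estimation error).** *For all $m,n\ge1$,*

$$
\mathcal E_m\le C\,\frac{(1+D_m)\ln^5(2m)}{m},
\qquad
\limsup_{m'\to\infty}\mathcal E_{m'}\le9\,\frac{1+D_n}{n}.
$$

The proof is in Appendix C. It uses two lemmas, proved in Appendices A and B.

**Lemma 1 (Shrinking a cube).** *If a $(k,\varepsilon,\iota)$-cube exists, then a $(k,\rho\varepsilon,\rho^2\iota)$-cube exists for every $\rho\in[0,1]$. In particular, $D_T$ is nondecreasing in $T$.*

**Lemma 2 (Coloring the laws).** *Let $m\ge2$, $1\le n\le m$ and $k\ge1$ be integers. Put*

$$
w^2=(1+D_n)/n,\qquad \Lambda=(1+\log_2m)\ln(2m^2+1)\log_2(2m^2+1).
$$

*Fix a set $S$ of at most $m$ contexts and a law $\bar\nu\in\mathcal P$, and write $d_y(\nu)=\mathrm{KL}(P_{\nu,y}\,\|\,P_{\bar\nu,y})$. Then $\mathcal P$ can be colored with at most $e^{(k-1)\Lambda}$ colors so that any $\nu,\nu'$ of the same color satisfy*

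$$
\big(\theta_\nu(y)-\theta_{\nu'}(y)\big)^2\le9w^2\Big(1+\frac{4n}{k}\big(d_y(\nu)+d_y(\nu')\big)\Big)\qquad\text{for all }y\in S.
\tag{5}
$$

*Proof sketch of Theorem 1.* Fix a prior, and first give the predictor all $m$ rounded means as advice. We then remove the advice in stages.

If the advice has entropy $H$, there is a time within any block of $b$ observations at which the next observation carries at most $H/b$ nats about it. At that time, the posterior mean laws with and without the advice produce nearly the same feedback. Both lie in $\mathcal P$, by convexity.

We replace the advice by the color of the first of these laws. This halves the allowed length of the advice, and (5) bounds the added error. After $\lceil\log_2m\rceil$ stages no advice remains.

### A. Upper Bound on Regret

**Theorem 2 (Regret bound for HCB).** *The expected regret of HCB is at most*

$$
80K\sqrt{T\Gamma}\;\le\;CK\sqrt{T(1+D_T)}\,\ln^{5/2}(2T).
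$$

*If $D_T=o(T)$, the regret is $o(T)$.*

*Proof.* The second inequality follows from Theorem 1 and the monotonicity of $D_T$. If $D_T=o(T)$, Theorem 1 gives $\mathcal E_m\to0$, and hence $\Gamma=o(T)$. It remains to prove the first bound, for which we adapt the argument of [10].

Write $\theta_a=\theta_{\nu_a}$. For an epoch $s$ other than the last, define

$$
E_s(y)=\sum_ap_s(a\mid y)\big(\hat\theta_a^{s+1}(y)-\theta_a(y)\big)^2 .
$$

Condition on the earlier epochs and put $\pi_a=\sum_y\mu(y)p_s(a\mid y)$. The number $N_a$ of pulls of arm $a$ is binomial with parameters $2^s$ and $\pi_a$, and $N_a+1\le T$. Given $N_a$, these pulls form an i.i.d. sample with context law $\mu(y)p_s(a\mid y)/\pi_a$. By (4),

$$
\mathbb E\sum_y\mu(y)E_s(y)\le\sum_a\pi_a\,\mathbb E\frac{\Gamma}{N_a+1}\le\frac{K\Gamma}{2^s}=\frac K{\gamma_s^2}.
\tag{6}
$$

Define

$$
\eta_s(y)=\max_a\big\{|\hat\theta^s_a(y)-\theta_a(y)|-\Delta(y,a)/4\big\}\ge0.
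$$

Then $|\max_a\hat\theta_a^s-\max_a\theta_a|\le\eta_s$, and therefore

$$
|\hat\Delta_s-\Delta|\le\Delta/4+2\eta_s.
\tag{7}
$$

Every arm, including $\hat a$, has $1/p_s\le K+\gamma_s\hat\Delta_s$. Using $\sqrt{uv}\le u/8+2v$,

$$
|\hat\theta^{s+1}_a-\theta_a|\le\sqrt{(K+\gamma_s\hat\Delta_s)E_s}\le\frac K{8\gamma_s}+\frac{\hat\Delta_s}8+2\gamma_sE_s .
$$

Together with (7), this gives $\eta_{s+1}\le\eta_s/4+K/(8\gamma_s)+2\gamma_sE_s$.

Let $\bar\eta_s=\mathbb E\sum_y\mu(y)\eta_s(y)$. By (6), $\bar\eta_{s+1}\le\bar\eta_s/4+3K/\gamma_s$. Since $\bar\eta_0\le1$ and $\gamma_{s+1}=\sqrt2\gamma_s$, induction gives $\bar\eta_s\le8K/\gamma_s$.

Finally, $\sum_ap_s\hat\Delta_s\le K/\gamma_s$. By (7), a trial in epoch $s$ has expected regret at most $\frac43(K/\gamma_s+2\bar\eta_s)\le23K/\gamma_s$. Summing $23K\sqrt{2^s\Gamma}$ over the epochs with $2^s\le T$ proves the bound. ∎

### B. Lower Bound

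**Theorem 3 (Regret lower bound).** *For $K\ge2$, $\mathfrak R^*(T)\ge\sqrt{TD_T}/12$.*

*Proof.* Take a $(k,\varepsilon,k/T)$-cube with $\varepsilon>0$. Its contexts are necessarily distinct. By Lemma 1, shrink it to margin $\varepsilon/3$ and leakage $k/(9T)$.

Let $\mu$ be uniform on its contexts. Give arm 1 the law $\nu_\sigma$ with $\sigma$ uniform. Give every other arm the average of the $2^k$ laws, whose mean at $y_j$ is $\tau_j$. An action at $y_j$ is then a guess of $\sigma_j$, and a wrong guess costs $\varepsilon/3$.

Help the agent by showing it feedback from arm 1 in every trial. Let $U$ consist of the earlier contexts and this feedback. The remaining observations can be simulated without knowing $\sigma$. The trials are independent given $\sigma$, so $I(\sigma;U)\le k/9$. By (A1), the probability of a wrong guess is at least

$$
\frac12\Big(1-\frac1k\sum_j\mathbb E\big|\mathbb E[\sigma_j\mid U]\big|\Big)\ge\frac12\big(1-\sqrt{2/9}\big)>\frac14 .
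$$

The regret is thus at least $T\varepsilon/12$. Take the supremum over cubes. ∎

Theorems 2 and 3 prove (1). They also show that $\mathfrak R^*(T)=o(T)$ if and only if $D_T=o(T)$.

### C. Non-Injective Rewards

In this subsection, $\mathcal X$ is countable and the feedback is reward-only.

**Theorem 4 (Rewards with bounded ambiguity).** *If each $g(y,\cdot)$ takes each value at most $q$ times, then*

$$
D_T\le\tfrac12\big(1+\sqrt{T\ln q}\big).
$$

*For every $q\ge2$, there is such a $g$ with $D_T\ge\sqrt{T\lfloor\log_2q\rfloor}/200$ for all $T\ge\log_2q$. In this range, and for fixed $K\ge2$, the worst-case minimax regret is therefore $T^{3/4}(\log q)^{1/4}$ up to powers of $\log T$.*

*Proof.* Consider a $(k,\varepsilon,k/T)$-cube. Since $H(X\mid Z_j)\le\ln q$, we have $I(\sigma;X)\le I(\sigma;Z_j)+\ln q$. Averaging over $j$ and using (2) gives $2\varepsilon^2\le1/T+(\ln q)/k$. By (3), also $2\varepsilon^2\le k/T$. Hence

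$$
2\varepsilon^2\le\frac1T+\min\Big\{\frac kT,\frac{\ln q}k\Big\}\le\frac1T+\sqrt{\frac{\ln q}T}.
$$

The matching construction is in Appendix D. ∎

The next statement covers $\min\{y,x\}$. Square-root regret under such censoring is familiar (see [5]), and we include it to show how $D_T$ detects monotonicity.

**Proposition 1 (Monotone rewards).** *If $\mathcal X\subset[0,1]$ and each $g(y,\cdot)$ is the restriction of a nondecreasing 1-Lipschitz function on $[0,1]$, then $D_T\le1/2$.*

*Proof.* In a $(k,\varepsilon,k/T)$-cube, write $g_j=g(y_j,\cdot)$ and $a_j(u)=\mathbb E[\sigma_j\mathbf 1\{X>u\}]$. Then $\varepsilon=\int_0^1g_j'(u)a_j(u)\,du$.

Let $J_u=\{j:g_j'(u)>0\}$. For $i\in J_u$, we have $X>u$ exactly when $Z_i>g_i(u)$. So (A2) gives $2\sum_ja_j(u)^2\le I(\sigma;Z_i)$. Summing over $i\in J_u$ gives $2|J_u|\sum_ja_j(u)^2\le k^2/T$. By Cauchy–Schwarz,

$$
k\varepsilon\le\int_0^1\sum_{j\in J_u}|a_j(u)|\,du\le\frac k{\sqrt{2T}}.\qquad∎
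$$

## VI. Continuous Contexts

We now take $\mathcal Y=\mathcal X=[0,1]$, arbitrary Borel laws, and reward-only feedback with unlimited precision. We assume

$$
|g(y,x)-g(y',x')|\le|y-y'|+|x-x'|.
\tag{8}
$$

**Theorem 5 (Regret for Lipschitz rewards).** *Every $g$ satisfying (8) has $\mathfrak R^*(T)\le CKT^{5/8}\ln^3(2T)$. There is a single $g$ satisfying (8) for which $\mathfrak R^*(T)\ge T^{5/8-o(1)}$ for every $K\ge2$.*

*Proof of the upper bound.* Round each context to a grid of mesh $T^{-2}$, and replace each observed reward by a random bit with that mean. Run HCB for the problem whose contexts are the grid points and whose feedback is $\mathrm{Bernoulli}(g(y,x))$. By (8), the real run can be coupled with a run of this discrete problem so that they differ with probability at most $1/T$. Their expected regrets then differ by at most 3. It remains to bound $D_T$ for the discrete problem.

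Take a $(k,\varepsilon,k/T)$-cube with $D=T\varepsilon^2\ge1$. By (3), $k\ge2D\ge2$. The map $G(x)=(g(y_j,x))_{j\le k}$ is $\sqrt k$-Lipschitz in the Euclidean norm.

Split $[0,1]$ into $\lfloor k/2\rfloor$ equal intervals. Let $\Pi$ be the orthogonal projection onto the complement of the span of the values of $G$ at their midpoints. Then $\operatorname{tr}\Pi\ge k/2$, and $\|\Pi G(x)\|\le2/\sqrt k$ for all $x$.

Round $X$ to a variable $X'$ with at most $k^2$ values and $|X-X'|\le k^{-2}$. Using $\mathbb E[G(X)\mid\sigma]=\tau+\varepsilon\sigma$ and then (A1),

$$
\frac{k\varepsilon}2\le\mathbb E\langle\sigma,\Pi G(X)\rangle
\le\mathbb E\big\langle\mathbb E[\sigma\mid X'],\Pi G(X')\big\rangle+\frac1k
\le\frac2{\sqrt k}\sqrt{4\ln k}+\frac1k .
$$

Thus $D/T\le C(\ln k)/k^3\le C\ln(2D)/D^3$. It follows that $D_T\le C(T\ln(2T))^{1/4}$, and Theorem 2 gives the bound. ∎

The lower bound is proved in Appendix E. The difficulty is that there is no observation noise to hide behind: a change in the state law generally changes the exact reward law at every context. We construct $N^{1-o(1)}$ perturbations on $N$ states. Each changes the mean at one context and leaves the entire reward law unchanged at all the others.

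## VII. Conclusion

We have characterized the minimax regret of stochastic contextual bandits with a known reward function, without assuming that the arm state can be recovered. For a fixed number of arms, the regret is governed by the one-pull quantity $D_T$. Under reward-only feedback, the worst-case exponent is $3/4$ for boundedly ambiguous rewards and $5/8$ for scalar Lipschitz rewards. The functions attaining these exponents are specially constructed, and a given application may have a much smaller $D_T$.

The sharp dependence on $K$, efficient implementations, and adversarial context sequences remain open.

## References

[1] P. Sakulkar and B. Krishnamachari, "Stochastic contextual bandits with known reward functions," arXiv:1605.00176.

[2] S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, and J. Schneider, "Contextual bandits with cross-learning," arXiv:1809.09582.

[3] J. Schneider and J. Zimmert, "Optimal cross-learning for contextual bandits with unknown context distributions," arXiv:2401.01857.

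[4] Y. Wen, Y. Han, and Z. Zhou, "Stochastic contextual bandits with graph feedback: from independence number to MAS number," arXiv:2402.18591.

[5] Y. Han, Z. Zhou, and T. Weissman, "Optimal no-regret learning in repeated first-price auctions," arXiv:2003.09795.

[6] J. Kirschner, T. Lattimore, and A. Krause, "Linear partial monitoring for sequential decision-making: algorithms, regret bounds and applications," arXiv:2302.03683.

[7] T. Lu, D. Pál, and M. Pál, "Contextual multi-armed bandits," *AISTATS*, 2010.

[8] N. Abe and P. Long, "Associative reinforcement learning using linear probabilistic concepts," *ICML*, 1999.

[9] D. Foster and A. Rakhlin, "Beyond UCB: optimal and efficient contextual bandits with regression oracles," *ICML*, 2020.

[10] D. Simchi-Levi and Y. Xu, "Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability," *Math. Oper. Res.*, 2022.

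[11] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *J. ACM*, 1997.

[12] D. Foster, S. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487.

[13] F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu, "Assouad, Fano, and Le Cam with interaction," arXiv:2410.05117.

[14] D. Donoho and R. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, 1991.

[15] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

[16] P. Assouad, "Deux remarques sur l'estimation," *C. R. Acad. Sci. Paris*, 1983.

[17] N. Alon, S. Hanneke, R. Holzman, and S. Moran, "A theory of PAC learnability of partial concept classes," arXiv:2107.08444.

[18] D. Haussler, N. Littlestone, and M. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Inform. Comput.*, 1994.

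[19] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *JMLR*, 2016.

[20] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[21] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, 1976.

[22] B. Carl, I. Kyrezi, and A. Pajor, "Metric entropy of convex hulls in Banach spaces," *J. London Math. Soc.*, 1999.

[23] F. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *PNAS*, 1946.

[24] Z. Dvir, P. Gopalan, and S. Yekhanin, "Matching vector codes," *SIAM J. Comput.*, 2011.

[25] K. Fan, "Minimax theorems," *PNAS*, 1953.

## Appendix A: Information Inequalities and Proof of Lemma 1

For a uniform sign $s$ and any random variable $U$, we have $I(s;U)=\mathbb E\,\psi(\mathbb E[s\mid U])$, where

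$$
\psi(u)=\sum_{r\ge1}\frac{u^{2r}}{2r(2r-1)}.
$$

In particular, $\psi(u)\ge u^2/2$, and $\psi(\rho u)\le\rho^2\psi(u)$ for $\rho\in[0,1]$. Independent uniform signs satisfy $\sum_jI(\sigma_j;U)\le I(\sigma;U)$. Hence

$$
\mathbb E\,\big\|\mathbb E[\sigma\mid U]\big\|^2\le2I(\sigma;U).
\tag{A1}
$$

If $f_j$ takes values in $[0,1]$, then $|\mathbb E[\sigma_jf_j(U)]|\le\frac12\mathbb E|\mathbb E[\sigma_j\mid U]|$. Therefore

$$
2\sum_j\big(\mathbb E[\sigma_jf_j(U)]\big)^2\le I(\sigma;U).
\tag{A2}
$$

We also use the standard bounds, valid for every law $Q$,

$$
I(\sigma;Z)\le\mathbb E\,\mathrm{KL}(P_{Z\mid\sigma}\|Q)\le\mathbb E\,\chi^2(P_{Z\mid\sigma}\|Q).
\tag{A3}
$$

*Proof of Lemma 1.* Obtain $\sigma'$ by multiplying each $\sigma_j$ by an independent sign of mean $\rho$. Put $\nu'_{\sigma'}=\mathbb E[\nu_\sigma\mid\sigma']\in\mathcal P$. Its mean at $y_j$ is $\tau_j+\rho\varepsilon\sigma'_j$. For the feedback $Z$ at any one context,

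$$
I(\sigma';Z)=\sum_jI(\sigma'_j;Z,\sigma'_{<j})\le\sum_jI(\sigma'_j;Z,\sigma_{<j})\le\rho^2\sum_jI(\sigma_j;Z,\sigma_{<j})=\rho^2I(\sigma;Z).
$$

The first inequality is data processing. The second uses $\mathbb E[\sigma_j'\mid Z,\sigma_{<j}]=\rho\,\mathbb E[\sigma_j\mid Z,\sigma_{<j}]$. Taking $\rho^2=m/T$ shows that $D_m\le D_T$ for $m\le T$. ∎

## Appendix B: Proof of Lemma 2: Coloring the Laws

A class of partial maps into $\{\pm1\}$ *shatters* a set if every sign pattern on that set is realized by a member defined on the whole set. We include the proof of the following result for completeness.

**Lemma 3 (Disambiguation [17]).** *Suppose a nonempty class of partial maps on $N$ points shatters no $k$ points. Then its members can be extended to total maps using at most $(N+1)^{(k-1)\log_2(N+1)}$ distinct extensions.*

*Proof.* Let $\mathrm{sh}(\mathcal C)$ count the sets shattered by a class $\mathcal C$. Let $\mathcal C_\pm$ be the subclasses with value $\pm1$ at a point $p$. Sets shattered by either subclass omit $p$. A set shattered by both is still shattered by $\mathcal C$ after $p$ is added. So $\mathrm{sh}(\mathcal C)\ge\mathrm{sh}(\mathcal C_+)+\mathrm{sh}(\mathcal C_-)$.

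To extend a member $c$, start with the whole class and scan the points in a fixed order. At each point, guess the sign whose subclass shatters more sets, with ties going to $+1$. If $c$ is defined there and disagrees, record the value of $c$ and pass to its subclass. Otherwise record the guess and keep the current class.

Each disagreement at least halves $\mathrm{sh}$, which stays between $1$ and $(N+1)^{k-1}$. There are thus at most $(k-1)\log_2(N+1)$ disagreements, and their locations determine the extension. ∎

*Proof of Lemma 2.* For integers $\ell\ge0$, put $\varepsilon_\ell=2^\ell w$ and $\iota_\ell=4^\ell k/n$. Since $w\ge m^{-1/2}$, at most $1+\log_2m$ levels have $\varepsilon_\ell\le1$.

At such a level, consider the points $(y,\tau)$ with $y\in S$ and $\tau\in\varepsilon_\ell\mathbb Z\cap[0,1]$. There are at most $2m^2$ of them. Associate with $\nu$ the partial map that takes the value $s\in\{\pm1\}$ at $(y,\tau)$ when

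$$
d_y(\nu)\le\iota_\ell\qquad\text{and}\qquad s\,(\theta_\nu(y)-\tau)\ge\varepsilon_\ell,
$$

and is undefined otherwise.

*No $k$ points are shattered.* Suppose that $2^k$ laws shatter the points $(y_j,\tau_j)$, $j\le k$. For any $c\in\mathbb R^k$, the law realizing the signs of $c$ satisfies

$$
\sum_jc_j(\theta_\nu(y_j)-\tau_j)\ge\varepsilon_\ell\|c\|_1.
$$

By separation, the convex hull of the $2^k$ mean vectors contains $\tau+\varepsilon_\ell[-1,1]^k$. So there are mixtures $\nu_\sigma$ of these laws with means exactly $\tau_j+\varepsilon_\ell\sigma_j$. Convexity of KL gives $d_{y_j}(\nu_\sigma)\le\iota_\ell$ for all $j$ and $\sigma$.

By (A3), the mixtures form a $(k,\varepsilon_\ell,\iota_\ell)$-cube. Lemma 1 with $\rho=2^{-\ell}$ gives a $(k,w,k/n)$-cube. Then $D_n\ge nw^2=1+D_n$, a contradiction.

*The coloring.* Color $\nu$ by the list of its extensions from Lemma 3, one for each level. This uses at most $e^{(k-1)\Lambda}$ colors.

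Let $\nu,\nu'$ share a color, fix $y\in S$, and put $d=\max\{d_y(\nu),d_y(\nu')\}$. We may assume $d<\infty$. Take the least $\ell$ with $d\le\iota_\ell$, so that $4^\ell\le1+4nd/k$.

We claim that $|\theta_\nu(y)-\theta_{\nu'}(y)|\le3\varepsilon_\ell$. This is trivial if $\varepsilon_\ell>1$. Otherwise, a larger difference would leave a multiple $\tau$ of $\varepsilon_\ell$ between the two means, at distance at least $\varepsilon_\ell$ from each. The two partial maps would then disagree at $(y,\tau)$, although they have a common extension. Squaring the claim gives (5). ∎

## Appendix C: Proof of Theorem 1: Bound on the Estimation Error

The case $m=1$ is trivial. Fix a multiset $S$ of size $m\ge2$, and integers $n\le m$, $r\ge2$ and $L\ge1$ with $r^L\ge m$. With $w$ and $\Lambda$ as in Lemma 2, we show that the value of the prediction game is at most

$$
\frac1{m^2}+\frac92Lw^2\Big(1+\frac{8nrL\Lambda}m\Big).
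\tag{C1}
$$

The first assertion of the theorem follows by taking $n=m$, $r=2$ and $L=\lceil\log_2m\rceil$. The second follows by fixing $n$, taking $L=2$ and $r=\lceil\sqrt m\rceil$, and letting $m\to\infty$.

*a) Reduction to a prior.* The set of rules is a countable power of $[0,1]$, so it is compact and convex. For each $\nu$, the risk is convex in the rule, and it is continuous by dominated convergence.

Fan's theorem [25] states that $\min_u\sup_vf=\sup_v\min_uf$ if $f$ is continuous and convex in $u$ on a compact convex set, and concave in $v$ on a convex set. We apply it with $v$ ranging over finitely supported priors on $\mathcal P$. It shows that $\delta_S$ exists and that it suffices to bound the Bayes risk of each such prior.

Fix such a prior and write $F_t=(Y_1,Z_1,\dots,Y_t,Z_t)$. Let $t<m$. Given $F_t$, each of $Y_{t+1}$ and $Y_m$ is uniform on the remaining multiset and independent of $\nu$. For any function $A$ of $(\nu,F_t)$, define

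$$
\mathrm{err}(A,t)=\mathbb E\operatorname{Var}\big(\theta_\nu(Y_m)\mid A,F_t,Y_m\big).
$$

For fixed $A$, this does not increase with $t$.

*b) Initial advice.* Put $k_i=r^{L-i}$ and $b=\lceil m/L\rceil$. For $i=0,\dots,L$, we construct a deterministic time $t_i\le i(b-1)$ and a function $A_i$ of $(\nu,F_{t_i})$ taking at most $e^{k_i\Lambda}$ values. Note that $L(b-1)\le m-1$.

Let $t_0=0$, and let $A_0$ list the means $\theta_\nu(y)$, $y\in S$, rounded to multiples of $1/m$. It takes at most $(m+1)^m\le e^{k_0\Lambda}$ values, and $\mathrm{err}(A_0,0)\le m^{-2}$.

*c) A time of low information.* Let $i<L$. By the chain rule,

$$
\sum_{t=t_i}^{t_i+b-1}I(A_i;Y_{t+1},Z_{t+1}\mid F_t)\le H(A_i)\le k_i\Lambda .
$$

Choose an index $t=t_{i+1}$ in this range whose term is at most $k_i\Lambda/b$. Define

$$
\bar\nu=\mathbb E[\nu\mid F_t],\qquad\tilde\nu=\mathbb E[\nu\mid A_i,F_t].
$$

Both are finite mixtures of laws in $\mathcal P$, so both lie in $\mathcal P$.

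Given $(F_t,Y_{t+1})$, the law of $Z_{t+1}$ is $P_{\bar\nu,Y_{t+1}}$. Given $A_i$ as well, it is $P_{\tilde\nu,Y_{t+1}}$. With $d_y$ defined relative to $\bar\nu$, it follows that

$$
\mathbb E\,d_{Y_m}(\tilde\nu)=\mathbb E\,d_{Y_{t+1}}(\tilde\nu)=I(A_i;Y_{t+1},Z_{t+1}\mid F_t)\le k_i\Lambda/b.
\tag{C2}
$$

*d) Shorter advice.* For each value of $F_t$, fix a coloring from Lemma 2 for the contexts in $S$, the reference law $\bar\nu$, and $k=k_{i+1}$. Number its colors consecutively from 1. Let $A_{i+1}$ be the color of $\tilde\nu$. It is a function of $(A_i,F_t)$ and takes at most $e^{(k_{i+1}-1)\Lambda}$ values.

We have $\mathbb E[\theta_\nu(Y_m)\mid A_i,F_t,Y_m]=\theta_{\tilde\nu}(Y_m)$. The law of total variance gives

$$
\mathrm{err}(A_{i+1},t)=\mathrm{err}(A_i,t)+\mathbb E\operatorname{Var}\big(\theta_{\tilde\nu}(Y_m)\mid A_{i+1},F_t,Y_m\big).
$$

Draw two independent copies of $\tilde\nu$ given $(A_{i+1},F_t,Y_m)$. The last term is half the expected squared difference of their means at $Y_m$. The copies have the same color, so (5) and (C2) bound this term by

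$$
\frac92w^2\Big(1+\frac{4n}{k_{i+1}}\cdot\frac{2k_i\Lambda}b\Big)\le\frac92w^2\Big(1+\frac{8nrL\Lambda}m\Big).
$$

Also $\mathrm{err}(A_i,t)\le\mathrm{err}(A_i,t_i)$.

*e) Conclusion.* Summing over $i$ bounds $\mathrm{err}(A_L,t_L)$ by (C1). Since $k_L=1$, the advice $A_L$ is constant. Since $t_L\le m-1$, the prediction $\mathbb E[\theta_\nu(Y_m)\mid F_{t_L},Y_m]$ is a permitted rule, and its Bayes risk is $\mathrm{err}(A_L,t_L)$. ∎

## Appendix D: Proof of Theorem 4: Lower Bound

Let $b=\lfloor\log_2q\rfloor$ and $n\ge1$. The states are the pairs $(s,c)\in\{\pm1\}^{b\times n}\times\{\pm1\}^b$. The contexts are the $k=bn$ pairs $(i,j)$. Write $s^{-ij}$ for $s$ with entry $(i,j)$ deleted, and define

$$
g\big((i,j),(s,c)\big)=\tfrac14(1+c_is_{ij})+\mathrm{tag}(s^{-ij}),
$$

where $\mathrm{tag}$ is any injection into $[0,1/4)$. Observing the reward is equivalent to observing $u=c_is_{ij}$ and $s^{-ij}$. Exactly $2^b\le q$ states are consistent with each observation.

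Put $\alpha=n^{-1/2}$. For $\sigma\in\{\pm1\}^{b\times n}$, let $\nu_\sigma$ have density

$$
\prod_{i=1}^b\Big(1+c_i\sin\Big(\alpha\sum_l\sigma_{il}s_{il}\Big)\Big)
$$

with respect to the uniform law. At context $(i,j)$, average first over the $c_{i'}$ with $i'\ne i$. Then average over $s_{ij}$, with $c_i=us_{ij}$. This shows that $(u,s^{-ij})$ has density

$$
1+u\,\sigma_{ij}\sin\alpha\,\cos\Big(\alpha\sum_{l\ne j}\sigma_{il}s_{il}\Big).
$$

Hence $s^{-ij}$ is uniform for every $\sigma$, and $\mathbb E[u\mid\sigma]=\sigma_{ij}\sin\alpha\cos^{n-1}\alpha$. The laws form a cube with margin

$$
\tfrac14\sin\alpha\cos^{n-1}\alpha\ge\alpha/10,
$$

because $\sin\alpha\ge0.8\alpha$ and $\cos^{n-1}\alpha\ge1-(n-1)\alpha^2/2\ge1/2$. By (A3) with uniform $Q$, the leakage is at most $\alpha^2=1/n$.

For $T\ge b$, take $n=\lceil\sqrt{T/b}\rceil\le2\sqrt{T/b}$. Then $1/n\le k/T$, so $D_T\ge T/(100n)\ge\sqrt{bT}/200$.

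To obtain one $g$ for all $T$, take the disjoint union of these state sets and context sets over $n$. At a context of one component, give the states of all other components distinct, previously unused rewards. ∎

## Appendix E: Proof of Theorem 5: Lower Bound

We construct a finite reward table for each integer $b\ge2$, and then combine the tables. Put $B=2^b$, $h=b^2$ and $M=hB$.

*a) An orthogonality identity.* Let $\Xi$ be a largest subset of $\{0,\dots,B-1\}^h$ on which the Euclidean norm is constant. Its size $\kappa$ is at least $B^h/(hB^2)$. Expand each $\xi\in\Xi$ in binary as $\xi=\sum_{r=0}^{b-1}2^r\xi^{(r)}$, with $\xi^{(r)}\in\{0,1\}^h$.

A *position* is a pair

$$
(z,c)\in\{0,\dots,(b+1)M-1\}^h\times\{0,\dots,M-1\}.
$$

Order the positions lexicographically, with $c$ last, and identify them with $1,\dots,R$. For $\zeta\in\Xi$, put

$$
\phi_\zeta(z,c)=\cos\big(2\pi(\langle\zeta,z\rangle+c)/M\big),\qquad\phi_\zeta(0)=\phi_\zeta(R+1)=0 .
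$$

Let $\Omega=\{0,\dots,M-1\}^b$. For $\xi\in\Xi$, $\omega\in\Omega$ and $v\in\{0,\dots,M-1\}^h$, define the position $p(\xi,\omega,v)=(z,c)$ by

$$
z=v+\sum_r\omega_r\xi^{(r)},\qquad c\equiv-\langle\xi,z\rangle\pmod M .
$$

There are $V=M^h$ choices of $v$, and $p(\xi,\omega,v)$ is strictly increasing in the lexicographic order of $v$. We claim that

$$
\sum_{\omega\in\Omega}\phi_\zeta\big(p(\xi,\omega,v)\big)=|\Omega|\,\mathbf 1\{\zeta=\xi\}.
\tag{E1}
$$

The summand is the real part of

$$
e^{2\pi\mathrm i\langle\zeta-\xi,v\rangle/M}\prod_re^{2\pi\mathrm i\,\omega_r\langle\zeta-\xi,\xi^{(r)}\rangle/M}.
$$

It equals 1 if $\zeta=\xi$. In general, the sum vanishes unless $M$ divides every $\langle\zeta-\xi,\xi^{(r)}\rangle$. These integers have absolute value below $M$, so in that case they are all zero. Then $\langle\zeta-\xi,\xi\rangle=0$, and $\|\zeta\|=\|\xi\|$ forces $\zeta=\xi$. This proves (E1).

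*b) The reward table.* The contexts are the elements of $\Xi$. The states are the $N=|\Omega|(R+1)$ pairs $(\omega,t)$ with $\omega\in\Omega$ and $0\le t\le R$. We call the states with a given $\omega$ a *row*. Define

$$
g\big(\xi,(\omega,t)\big)=\frac1N\,\#\{v:\ p(\xi,\omega,v)\le t\}.
$$

Along each row, the reward rises from $0$ to $V/N$ in steps of at most $1/N$. Place the rows consecutively in $[0,1]$, in alternating directions, with spacing $1/N$ between neighboring states. Then $g$ is 1-Lipschitz in the state.

Place context $\xi$ at $y_\xi=\sum_{i=1}^h\xi_i(2B)^{-i}$. Suppose $\xi$ and $\xi'$ first differ in coordinate $i$. Then $|y_\xi-y_{\xi'}|\ge\frac12(2B)^{-i}$.

The positions $p(\xi,\omega,v)$ and $p(\xi',\omega,v)$ share their first $i-1$ coordinates. Exactly one of them can be at most $t$ only if position $t$ shares those coordinates too. For fixed $(\omega,t)$, this happens for at most $M^{h-i+1}$ values of $v$. Since $N\ge2M^{h+1}$ and $M\ge2B$, the two rewards differ by at most $\frac12M^{-i}\le|y_\xi-y_{\xi'}|$. The table therefore satisfies (8).

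*c) Perturbations seen at only one context.* Define a signed measure on the states by

$$
u_\zeta(\omega,t)=\phi_\zeta(t)-\phi_\zeta(t+1).
$$

It has total mass zero, and $|u_\zeta|\le2$ at every state.

Fix a context $\xi$ and a row $\omega$. List the positions $p(\xi,\omega,v)$ as $p_1<\dots<p_V$, and put $p_0=0$ and $p_{V+1}=R+1$. By monotonicity, $p_j$ comes from the same $v$ in every row.

The reward equals $j/N$ exactly when $p_j\le t<p_{j+1}$. These states have total $u_\zeta$-mass $\phi_\zeta(p_j)-\phi_\zeta(p_{j+1})$. Summing over the rows and applying (E1) shows the following.

- If $\xi\ne\zeta$, then $u_\zeta$ gives mass zero to every reward value.
- If $\xi=\zeta$, it gives mass $-|\Omega|$ to reward $0$, mass $|\Omega|$ to reward $V/N$, and mass zero to all other values.

*d) A cube.* Let $\nu_0$ spread mass $1/2$ uniformly over all states. Let it put a further $1/4$ on one state with $t=0$, and $1/4$ on one state with $t=R$. For $\sigma\in\{\pm1\}^\Xi$, put

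$$
\nu_\sigma=\nu_0+\lambda\sum_\zeta\sigma_\zeta u_\zeta,\qquad\lambda=\frac1{2N\sqrt{8\kappa\ln(4N)}} .
$$

For uniform $\sigma$, Hoeffding's inequality gives $\Pr\{|\sum_\zeta\sigma_\zeta u_\zeta(x)|>a\}\le2e^{-a^2/(8\kappa)}$ at each state $x$. By a union bound, $\nu_\sigma$ is a probability law for at least $2^{\kappa-1}$ sign vectors.

The Sauer–Shelah lemma states that a family of sign vectors shattering no $k$ coordinates has at most $\sum_{i<k}\binom\kappa i$ members. Our family therefore shatters some $k=\lfloor\kappa/2\rfloor$ coordinates. Keep those contexts, and choose one valid law for each sign pattern on them.

By part c), the reward law at $\xi$ depends only on $\sigma_\xi$. Rewards $0$ and $V/N$ each have probability at least $1/4$ under $\nu_0$. Applying (A3) with $Q=P_{\nu_0,\xi}$, we obtain a cube with margin and leakage

$$
\varepsilon_b=\lambda|\Omega|V/N,\qquad\iota_b=8\lambda^2|\Omega|^2 .
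$$

As $b\to\infty$, each of $\log_2k$, $\log_2V$ and $\log_2N$ is $b^3+O(b^2\log b)$, while $\log_2|\Omega|=O(b^2)$. Therefore

$$
\varepsilon_b=2^{-(3/2+o(1))b^3},\qquad k/\iota_b=2^{(4+o(1))b^3}.
\tag{E2}
$$

*e) One function for all horizons.* Scale the contexts, states and rewards of table $b$ by $2^{-b-2}$, and translate its domain into $[2^{-b},\frac54 2^{-b}]^2$. For $b<b'$, points of the two tables are at distance at least $\frac38 2^{-b}$, and their rewards differ by at most $2^{-b-2}$. So the union of the tables satisfies (8).

A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Extend in this way and clip to $[0,1]$ to obtain $g$. The scaling leaves the leakages unchanged and preserves (E2).

Given $T$, take the least $b$ with $k/\iota_b\ge T$. Since $(b-1)^3/b^3\to1$, we have $T=2^{(4+o(1))b^3}$. Table $b$ thus supplies a cube with leakage at most $k/T$ and margin $T^{-3/8+o(1)}$. It involves finitely many contexts and states, so Theorem 3 applies and gives $\mathfrak R^*(T)\ge T^{5/8-o(1)}$. ∎
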